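# A Hardy-type criterion for relaxed CQ algorithms with general inertial sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Qin and Wang proved the weak convergence of four self-adaptive relaxed CQ algorithms in which inertia acts only at every second step. We remove the alternation requirement. To an inertial sequence satisfying a summability condition we attach a number $\Theta$, the best constant at infinity in a weighted discrete Hardy inequality. On consistent split feasibility problems in Hilbert spaces, with subdifferentials bounded on bounded sets, each algorithm converges weakly if $\alpha(1+\Theta)<2\kappa$. Here $\alpha$ is the relaxation parameter and $\kappa$ is an explicit constant of the algorithm. The iterates at which inertia is switched off are eventually Fejér monotone. For three of the four algorithms the criterion is sharp for every nonnegative inertial sequence considered, provided that the steps are not under-relaxed: if $\alpha(1+\Theta)>2\kappa$, the iterates are unbounded on some consistent problem in $\ell^2$.

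**Keywords** Split feasibility problem · CQ method · Projection and contraction method · Inertial method · Hardy inequality · Fejér monotonicity

**Mathematics Subject Classification (2020)** 47J25 · 65K15 · 90C25 · 26D15

## 1 Introduction

This paper studies which inertial sequences can be used in self-adaptive relaxed CQ algorithms. Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed convex sets, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [2] is

$$\text{find } x^*\in C \text{ such that } Ax^*\in Q. \tag{1.1}$$

Its solution set is denoted by $\Gamma$.

Tan, Qin and Wang [1] solve (1.1) by two extragradient methods and two projection and contraction methods. Each computes a point $z_n$ from $w_n=x_n+\theta_n(x_n-x_{n-1})$ and sets $x_{n+1}=(1-\alpha)w_n+\alpha z_n$. Their theorems require $\theta_n=0$ for every even $n$. We keep their iterations, their step size rule and their assumptions on the problem, and we prove the following.

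(i) Suppose that the series $t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$ have uniformly bounded absolute sums and that $\inf_n t_n>0$. Then all four methods converge weakly whenever $\alpha(1+\Theta)<2\kappa$ (Theorem 3.1). The number $\Theta$ depends only on $\{\theta_n\}$, and $\kappa$ only on the method. Moreover, the constraint violations are square summable, and the iterates $x_n$ with $\theta_n=0$ are eventually Fejér monotone.

(ii) Suppose that $\theta_n\ge0$, $t_n<\infty$ and $\alpha(1+\Theta)>2\kappa$. Then the two extragradient methods with $\alpha\ge1$ produce unbounded iterates on a consistent SFP in $\ell^2$. So does the first projection and contraction method when its total relaxation is at least $1$ (Theorem 3.2). This holds for each individual sequence $\{\theta_n\}$, and it covers the unrelaxed methods.

(iii) For alternated inertia, (i) contains Theorems 3.1–3.3 of [1], and Theorem 3.4 of [1] when $\inf_n\theta_n>-1$. It also enlarges the parameter ranges of three of these theorems. For nonnegative periodic inertia, computing $\Theta$ is a finite eigenvalue problem.

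Section 2 reviews earlier work and defines $\Theta$. Section 3 contains the convergence and divergence theorems. Section 4 evaluates the criterion in examples, and Section 5 concludes.

## 2 Background and preliminaries

### 2.1 Background

Byrne's CQ algorithm [3] projects onto $C$ and $Q$ at each step. When these are sublevel sets of convex functions, Yang's relaxed CQ algorithm [4] projects instead onto half-spaces $C_n\supset C$ and $Q_n\supset Q$ obtained by linearization:

$$x_{n+1}=P_{C_n}\big(x_n-\lambda A^*(\mathrm{Id}-P_{Q_n})Ax_n\big).$$

Inertia goes back to Polyak [5], and two lines of work on it are relevant here. In the first, inertia may act at every step. Alvarez and Attouch [6] proved convergence of the inertial proximal method for nondecreasing $0\le\theta_n\le\theta<1/3$. Combettes and Glaudin [7], Attouch and Cabot [8], and Maulén, Fierro and Peypouquet [9] gave more flexible sufficient conditions for variable parameters. These conditions are inequalities imposed at each index.

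The second line is the alternated inertia of Mu and Peng [10] and Iutzeler and Hendrickx [11], which permits larger factors and makes the even iterates Fejér monotone. Shehu and Gibali [12] and Dong, Liu and Yao [13] applied it to the SFP. Tan, Qin and Wang [1] added relaxation, a second step size governed by a parameter $\beta$, and the non-monotone rule (3.2) below, with tolerance $\mu$. Their bounds on the inertial factors at odd steps are as follows, where $\tau$ is the contraction parameter.

| Method in [1] | Condition |
|---|---|
| Algorithm 3.1 | $0\le\theta_n\le\theta$, $\ \alpha(1+\theta)<1+\frac12\min\{2-\beta-\beta\mu,\ \beta-\beta\mu\}$ |
| Algorithm 3.2 | $0\le\theta_n\le\theta$, $\ \alpha(1+\theta)<1+\frac12\min\{2-\beta^{-1}-\mu,\ \beta^{-1}-\mu\}$ |
| Algorithm 3.3 | $0\le\theta_n\le\theta$, $\ \alpha(1+\theta)<2/\tau$ |
| Algorithm 3.4 | $-1\le\theta_n\le\theta<0$ |

This leads to the following question. *Is there a single condition on the inertial sequence that covers both regimes and is also necessary?* We know of no such condition in the literature.

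Our weights $t_n$ and the associated energy are of the kind used in [8]. Instead of requiring a decrease at each index, we estimate the sum of all error terms as one quadratic form, in the spirit of the integral quadratic constraints of [14]. Our counterexample turns repeatedly towards new coordinate directions, an idea familiar from Hundal's example [15].

### 2.2 Preliminaries

We write $r_+=\max\{r,0\}$. In a real Hilbert space, with $K$ nonempty, closed and convex,

$$\|rx+(1-r)y\|^2=r\|x\|^2+(1-r)\|y\|^2-r(1-r)\|x-y\|^2\qquad(r\in\mathbb R), \tag{2.1}$$

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad(y\in K). \tag{2.2}$$

**Lemma 2.1** (Opial; [16, Lemma 2.47]) *Let $K\neq\emptyset$. If $\|x_n-p\|$ converges for each $p\in K$ and all weak sequential cluster points of $\{x_n\}$ lie in $K$, then $\{x_n\}$ converges weakly to a point of $K$.*

For a real sequence $\{\theta_n\}_{n\ge1}$ put

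$$\pi_{n,n}=1,\qquad \pi_{n,m}=\theta_n\cdots\theta_{m-1}\quad(m>n),\qquad t_n=\sum_{m\ge n}\pi_{n,m}.$$

We always assume one of the following conditions.

**(S)** $\ \sup_n\sum_{m\ge n}|\pi_{n,m}|<\infty$ and $\inf_nt_n>0$.

**(S₊)** $\ \theta_n\ge0$ and $t_n<\infty$ for all $n$.

In both cases $t_n=1+\theta_nt_{n+1}>0$.

**Definition 2.1** For a finitely supported real sequence $s=\{s_n\}_{n\ge1}$, let $\delta_1=0$ and $\delta_{n+1}=\theta_n\delta_n+s_n$, and set

$$\mathcal N(s)=\sum_n t_{n+1}\theta_n(1+\theta_n)\delta_n^2,\qquad \mathcal D(s)=\sum_nt_{n+1}s_n^2 .$$

Let $\Theta_N$ be the supremum of $\mathcal N(s)/\mathcal D(s)$ over all such $s\ne0$ that vanish for $n<N$. The *effective inertia* of $\{\theta_n\}$ is the limit $\Theta$ of the nonincreasing sequence $\{\Theta_N\}$.

Since $\delta_n=\sum_{j<n}\pi_{j+1,n}s_j$, the bound $\mathcal N\le\Theta_N\mathcal D$ is a weighted discrete Hardy inequality. It extends to vector-valued $s$ by expansion in an orthonormal basis.

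**Lemma 2.2** *Let $\{x_n\}_{n\ge0}$ be any sequence in a Hilbert space and let $p$ be any point. Put*

$$\delta_n=x_n-x_{n-1},\qquad w_n=x_n+\theta_n\delta_n,\qquad s_n=x_{n+1}-w_n,$$

$$u_n=x_n+(t_n-1)\delta_n,\qquad E_n=\|u_n-p\|^2-t_n(t_n-1)\|\delta_n\|^2 .$$

*Then $u_{n+1}=x_n+t_{n+1}\delta_{n+1}=u_n+t_{n+1}s_n$ and*

$$E_{n+1}-E_n=t_{n+1}\big(\|x_{n+1}-p\|^2-\|w_n-p\|^2+\theta_n(1+\theta_n)\|\delta_n\|^2\big). \tag{2.3}$$

*If $s_n=0$ for all $n\ge m$, then $x_n\to u_m$ and $E_n\to\|u_m-p\|^2$.*

*Proof* The first assertion follows from $\delta_{n+1}=\theta_n\delta_n+s_n$ and $t_n-1=\theta_nt_{n+1}$. Let $\phi_n=\|x_n-p\|^2$. By (2.1), $E_n=t_n\phi_n-(t_n-1)\phi_{n-1}$, and hence

$$E_{n+1}-E_n=t_{n+1}\big(\phi_{n+1}-(1+\theta_n)\phi_n+\theta_n\phi_{n-1}\big).$$

Applying (2.1) to $w_n-p$ gives (2.3). If $s_n=0$ for $n\ge m$, then $u_n=u_m$ and $\delta_n=\pi_{m,n}\delta_m\to0$. Also $t_n\delta_n\to0$, because $t_n\pi_{m,n}$ is a tail of the series defining $t_m$. This gives both limits. □

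Take a scalar sequence with $x_0=x_1=p=0$ and finitely supported $s$. Summing (2.3) gives

$$\mathcal N(s)+\mathcal D(s)=\Big(\sum_nt_{n+1}s_n\Big)^2-2\sum_nt_{n+1}s_nw_n. \tag{2.4}$$

**Lemma 2.3** (i) *Under* (S) *there are $M>1$ and $r\in(0,1)$ with $|\pi_{n,m}|\le Mr^{m-n}$ for $m\ge n$.*

(ii) *Under* (S₊)*, $1+\Theta\ge\limsup_n t_n$. In particular,* (S₊) *and $\Theta<\infty$ imply* (S).

*Proof* (i) Let $\bar t_n=\sum_{m\ge n}|\pi_{n,m}|\le M$ with $M>1$, and let $r=1-1/M$. Then $|\theta_n|\bar t_{n+1}=\bar t_n-1\le r\bar t_n$. Iterate this and use $\bar t_m\ge1$.

(ii) If $s$ is supported at the single index $n$, then (2.4) gives $\mathcal N(s)/\mathcal D(s)=t_{n+1}-1$. □

## 3 Iterative methods and their convergence analysis

The assumptions on the problem are those of [1].

**(A1)** $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and everywhere subdifferentiable.

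**(A2)** $\partial c$ and $\partial q$ are bounded on bounded sets.

Thus $c$ and $q$ are weakly lower semicontinuous, and Lipschitz on bounded sets. Given $w_n$, choose $\eta_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and put

$$C_n=\{x: c(w_n)+\langle\eta_n,x-w_n\rangle\le0\},\qquad Q_n=\{y:q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle\le0\}.$$

Then $C\subset C_n$ and $Q\subset Q_n$. The function $f_n(x)=\frac12\|(\mathrm{Id}-P_{Q_n})Ax\|^2$ has the $\|A\|^2$-Lipschitz gradient $\nabla f_n=A^*(\mathrm{Id}-P_{Q_n})A$.

### 3.1 Weak convergence below the threshold

We write the four methods of [1] as one scheme with three variants.

---

**Algorithm 3.1**

**Initialization:** Choose $x_0,x_1\in\mathcal H_1$ and one of the variants (E), (P), (P′). For $n=1,2,\dots$ perform the following steps.

*Step 1.* $w_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* $y_n=P_{C_n}(w_n-a\lambda_n\nabla f_n(w_n))$.

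*Step 3.* Compute

$$z_n=\begin{cases}P_{C_n}(w_n-b\lambda_n\nabla f_n(y_n))&\text{in variant (E)},\\ w_n-b\varphi_nd_n&\text{in variant (P)},\\ P_{C_n}(w_n-b\varphi_n\lambda_n\nabla f_n(y_n))&\text{in variant (P}'\text{)}.\end{cases}$$

Here $\varphi_n=\sigma_n/\|d_n\|^2$, with $\varphi_n=0$ if $d_n=0$, and

$$d_n=w_n-y_n-a\lambda_n(\nabla f_n(w_n)-\nabla f_n(y_n)),\qquad\sigma_n=\langle w_n-y_n,d_n\rangle+2a\lambda_nf_n(y_n). \tag{3.1}$$

*Step 4.* $x_{n+1}=(1-\alpha)w_n+\alpha z_n$ and

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|\nabla f_n(w_n)-\nabla f_n(y_n)\|},\ \xi_n\lambda_n+\rho_n\Big\}, \tag{3.2}$$

where a fraction with zero denominator is read as $+\infty$.

---

When $\theta_n=0$ for even $n$, Algorithms 3.1 and 3.2 of [1] are variant (E) with $(a,b)=(1,\beta)$ and $(a,b)=(\beta,1)$. Algorithms 3.3 and 3.4 of [1] are (P) and (P′) with $(a,b)=(\beta,\tau)$. We use the following conditions.

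**(C1)** $\Gamma\ne\emptyset$.

**(C2)** $\lambda_1>0$, $\mu\in(0,1)$, $\xi_n\ge1$, $\rho_n\ge0$, $\sum(\xi_n-1)<\infty$ and $\sum\rho_n<\infty$.

**(C3)** $\alpha,a,b>0$ and $\nu:=a\mu<1$. The ratio $\gamma:=b/a$ satisfies $\gamma\le4$ in (E) and $\gamma<4$ in (P′).

The constant of the method is

$$\kappa=\begin{cases}1-R(\nu)&\text{in (E)},\\ 1/b&\text{in (P)},\\ 1-\gamma/4&\text{in (P}'\text{)},\end{cases}\qquad\text{where}\quad R(\nu)=\sup_{m>\gamma\nu}\frac{(1-1/\gamma)m^2+\nu m}{1+m^2}. \tag{3.3}$$

A closed form is given in Example 4.1. Letting $m\to\infty$ and $m\downarrow\gamma\nu$, and using $m/(1+m^2)\le1/2$, we get

$$R(\nu)\ge\max\Big\{1-\frac1\gamma,\ \frac{\gamma^2\nu^2}{1+\gamma^2\nu^2}\Big\}>0,\qquad R(\nu')\le R(\nu)+\frac{\nu'-\nu}2\quad(\nu'>\nu). \tag{3.4}$$

Throughout this subsection we assume (A1), (A2) and (C1)–(C3).

**Lemma 3.1** (cf. [1, Lemma 3.1]) *The sequence $\{\lambda_n\}$ has a positive limit. For each $\nu'>\nu$ and all large $n$,*

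$$a\lambda_n\|\nabla f_n(w_n)-\nabla f_n(y_n)\|\le\nu'\|w_n-y_n\|. \tag{3.5}$$

*Proof* By (3.2), $\min\{\lambda_n,\mu/\|A\|^2\}\le\lambda_{n+1}\le\xi_n\lambda_n+\rho_n$. So $\{\lambda_n\}$ is bounded away from $0$ and $\infty$, and its positive increments are summable. Hence it converges. By (3.2) again, (3.5) holds with $\nu\lambda_n/\lambda_{n+1}$ in place of $\nu'$, and this number tends to $\nu$. □

The next lemma uses the fact that $C_n$ and $Q_n$ are half-spaces. This is what produces the sharp constant.

**Lemma 3.2** *In variant* (E)*, if* (3.5) *holds at the index $n$, then*

$$\langle w_n-z_n,w_n-p\rangle\ge(1-R(\nu'))\|w_n-z_n\|^2\qquad(p\in\Gamma).$$

*Proof* We drop the index from $w_n,y_n,z_n,\lambda_n$. If $A^*\zeta_n=0$, then $f_n\equiv f_n(p)=0$ and $z=P_{C_n}w$, so (2.2) gives the claim.

Otherwise $A^{-1}Q_n=\{\ell\le0\}$ for an affine function $\ell$ with unit gradient $g$, and $\nabla f_n(x)=L\ell(x)_+\,g$ with $L=\|A^*\zeta_n\|^2/\|\zeta_n\|^2$. Put $Z(r)=P_{C_n}(w-rg)$ for $r\ge0$. Then $y=Z(r_1)$ and $z=Z(r_2)$, where

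$$r_1=a\lambda L\ell(w)_+,\qquad r_2=b\lambda L\ell(y)_+,\qquad |r_1-r_2/\gamma|\le\nu'\|w-y\|. \tag{3.6}$$

By (2.2) and $\ell(p)\le0$, we have $\langle w-z,z-p\rangle\ge r_2\langle g,z-p\rangle\ge r_2\ell(z)$. It therefore suffices to prove

$$-r_2\ell(z)\le R(\nu')\|w-z\|^2, \tag{3.7}$$

and we may assume that $\ell(y)>0>\ell(z)$.

Let $\Delta(r)=\ell(w)-\ell(Z(r))$. If $C_n=\mathcal H_1$, then $\Delta(r)=r$. Otherwise write $C_n=\{x:\langle e,x-w\rangle\ge h\}$ with $\|e\|=1$, and let $\langle g,e\rangle=\cos\psi$ with $\psi\in[0,\pi]$. Then

$$\Delta(r)=r\sin^2\psi-\cos\psi\,\max\{h,-r\cos\psi\},\qquad\|Z(r)-w\|^2=r^2\sin^2\psi+\big(\max\{h,-r\cos\psi\}\big)^2 .$$

In all cases $\Delta$ is nondecreasing, so $r_2>r_1$.

Suppose that $w\in C_n$. Then $\Delta$ is concave and $\Delta(0)=0$. Hence $\ell(w)\ge\ell(y)>0$, $r_1>0$, and

$$\Delta(r_2)\le\frac{r_2}{r_1}\Delta(r_1)=\gamma\,\frac{\ell(y)(\ell(w)-\ell(y))}{\ell(w)}\le\frac\gamma4\ell(w)\le\ell(w).$$

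This contradicts $\ell(z)<0$.

Thus $h>0$, and then $\Delta$ is convex. Its left derivative $\Delta'$ at $r_2$ equals $\sin^2\psi$ if $h\ge-r_2\cos\psi$, and equals $1$ otherwise. In both cases $r_2^2\Delta'\le\|w-z\|^2$. By convexity,

$$-r_2\ell(z)\le r_2\big(\Delta(r_2)-\Delta(r_1)\big)\le r_2(r_2-r_1)\Delta'. \tag{3.8}$$

If $\ell(y)\le\ell(w)$, then $r_2\le\gamma r_1$. The right side of (3.8) is then at most $(1-1/\gamma)\|w-z\|^2$, and (3.4) gives (3.7).

If $\ell(y)>\ell(w)$, then $\Delta(r_1)<0$. Hence $\cos\psi>0$, $\Delta'=\sin^2\psi$ and $r_1\sin^2\psi<h\cos\psi$. Consequently

$$\|w-y\|^2\sin^2\psi=r_1^2\sin^4\psi+h^2\sin^2\psi\le h^2 .$$

Put $m=r_2\sin\psi/h$, so that $\|w-z\|^2=h^2(1+m^2)$. By (3.6), $r_1\ge\max\{0,\ r_2/\gamma-\nu'\|w-y\|\}$. Therefore (3.8) gives

$$-r_2\ell(z)\le h^2\min\{m^2,\ (1-1/\gamma)m^2+\nu'm\}.$$

For $m>\gamma\nu'$, (3.7) follows from the definition of $R(\nu')$. For $m\le\gamma\nu'$, it follows from (3.4). □

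The estimates in the next proof are standard for projection and contraction methods; see [1, 17].

**Lemma 3.3** *Let $\kappa'<\kappa$. There is $\epsilon>0$ such that, for all large $n$ and all $p\in\Gamma$,*

$$\langle w_n-z_n,w_n-p\rangle\ge\kappa'\|w_n-z_n\|^2+\epsilon\big(\|w_n-y_n\|^2+f_n(y_n)\big). \tag{3.9}$$

*Proof* Choose $\nu'\in(\nu,1)$. In variant (E), use (3.4) to choose it with $1-R(\nu')>\kappa'$. Take $n$ so large that (3.5) holds, and drop the index. Squaring $\|d-(w-y)\|\le\nu'\|w-y\|$ gives

$$2\sigma\ge\|d\|^2+(1-\nu'^2)\|w-y\|^2+4a\lambda f(y). \tag{3.10}$$

By (2.2), applied to $C_n$ and to $Q_n$,

$$\langle d,x-y\rangle\le a\lambda\langle\nabla f(y),x-y\rangle\quad(x\in C_n),\qquad\langle\nabla f(y),y-p\rangle\ge2f(y). \tag{3.11}$$

Taking $x=p$ gives $\langle d,w-p\rangle\ge\sigma$. If $d=0$, this and (3.10) force $y=w$ and $f(y)=0$. Then $z=w$ and (3.9) is trivial. So let $d\ne0$, and put

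$$J=\langle w-z,w-p\rangle,\qquad Z=\|w-z\|,\qquad V=\sigma/\|d\|.$$

By (3.10), $V^2\ge\sigma/2$. If $z=P_{C_n}(w-\vartheta a\lambda\nabla f(y))$ with $\vartheta\ge0$, then (2.2) and (3.11) with $x=z$ give

$$J\ge Z^2+\vartheta a\lambda\langle\nabla f(y),z-p\rangle\ge Z^2+\vartheta(\sigma-\|d\|Z).$$

We now obtain two lower bounds for $J$ in each variant.

- In (E), Lemma 3.2 gives $J\ge(1-R(\nu'))Z^2$. Also $\vartheta=\gamma$ and $\|d\|Z\le\sigma/2+Z^2$, so $J\ge(1-\gamma)Z^2+\gamma\sigma/2$.
- In (P), $Z=bV$ and $J\ge b\varphi\sigma=bV^2$. So $J\ge Z^2/b$ and $J\ge b\sigma/2$.
- In (P′), $\vartheta=\gamma\varphi$ and $J\ge Z^2+\gamma(V^2-VZ)$. So $J\ge(1-\gamma/4)Z^2$ and $J\ge(1-\gamma/2)Z^2+\gamma\sigma/4$.

Take a convex combination of the two bounds with a small fixed weight on the second. Then (3.10) and Lemma 3.1 yield (3.9). □

**Theorem 3.1** *Assume* (A1), (A2), (C1)–(C3), (S) *and*

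$$\boxed{\alpha(1+\Theta)<2\kappa.} \tag{3.12}$$

*Let $\{x_n\}$ be generated by any variant of Algorithm 3.1. Then the following hold.*

(i) *$\{x_n\}$ converges weakly to a point of $\Gamma$.*

(ii) *$\sum_n\big(\|x_{n+1}-x_n\|^2+c(x_n)_+^2+q(Ax_n)_+^2\big)<\infty$. In particular, $\min_{j\le n}\big(c(x_j)_++q(Ax_j)_+\big)=o(n^{-1/2})$.*

(iii) *There is $N_0$ such that $\|x_m-p\|\le\|x_N-p\|$ for all $p\in\Gamma$ whenever $m\ge N\ge N_0$ and $\theta_N=\theta_m=0$. If all $\theta_n\ge0$, the condition $\theta_m=0$ can be omitted.*

*Proof* We use the notation of Lemma 2.2, so that $s_n=\alpha(z_n-w_n)$. Choose $\kappa'<\kappa$ with $\varrho:=2\kappa'/\alpha-1>\Theta$. Choose $N_0$ such that $\Theta_{N_0}<\varrho$ and (3.9) holds for $n\ge N_0$. Fix $p\in\Gamma$, and put $D_n=\|w_n-y_n\|^2+f_n(y_n)$. Expanding $\|w_n+s_n-p\|^2$ and using (3.9) and (2.3), we obtain

$$E_{n+1}-E_n\le t_{n+1}\big(\theta_n(1+\theta_n)\|\delta_n\|^2-\varrho\|s_n\|^2-2\alpha\epsilon D_n\big)\qquad(n\ge N_0). \tag{3.13}$$

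Let $m\ge N\ge N_0$, and define $S\ge0$ by $S^2=\sum_{N\le n<m}t_{n+1}\|s_n\|^2$. Consider the auxiliary sequence that agrees with $\{x_n\}$ up to index $m$ and is continued with $s_n=0$ for $n\ge m$. Let $\tilde\delta_n$ denote its increments. For this sequence, sum (3.13) over $N\le n<m$ and (2.3) over $n\ge m$. Lemma 2.2 gives

$$\|u_m-p\|^2\le E_N+\sum_{n\ge N}t_{n+1}\theta_n(1+\theta_n)\|\tilde\delta_n\|^2-\varrho S^2 .$$

We have $\tilde\delta_n=\pi_{N,n}\delta_N+\delta_n'$, where $\delta'$ is the response, in the sense of Definition 2.1, to $s_N,\dots,s_{m-1}$. The contribution of $\delta'$ alone to the last sum is at most $\Theta_NS^2$. By Lemma 2.3(i), Young's convolution inequality and $\inf t_n>0$, the $\ell^2$-norm of $\delta'$ is at most a constant times $S$. Every remaining term contains the factor $\theta_N$. By the Cauchy–Schwarz inequality there is thus a constant $K$, depending only on $\{\theta_n\}$, such that

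$$\|u_m-p\|^2\le E_N-(\varrho-\Theta_N)S^2+K|\theta_N|\,\|\delta_N\|\,(\|\delta_N\|+S). \tag{3.14}$$

Take $N=N_0$. The left side of (3.14) is nonnegative, so $S$ remains bounded as $m\to\infty$. Hence $\sum\|s_n\|^2<\infty$, and Lemma 2.3(i) gives $\sum\|\delta_n\|^2<\infty$. It follows that $E_n$ is bounded below. By (3.13), $E_n$ converges and $\sum D_n<\infty$. Therefore $\|u_n-p\|$ converges. Since $u_n-x_n\to0$, so does $\|x_n-p\|$.

In particular, $\{w_n\}$ is bounded, and so are $\{\eta_n\}$ and $\{\zeta_n\}$. From $y_n\in C_n$ and $P_{Q_n}Ay_n\in Q_n$ we get

$$c(w_n)\le\|\eta_n\|\,\|w_n-y_n\|,\qquad q(Aw_n)\le\|\zeta_n\|\big(\|A\|\,\|w_n-y_n\|+\sqrt{2f_n(y_n)}\big).$$

Since $w_n-x_n=\theta_n\delta_n$ and $c,q$ are Lipschitz on bounded sets, (ii) follows. By weak lower semicontinuity, every weak sequential cluster point of $\{x_n\}$ lies in $\Gamma$. Lemma 2.1 gives (i).

Finally, let $\theta_N=0$. Then $t_N=1$ and $E_N=\|x_N-p\|^2$, so (3.14) gives $\|u_m-p\|\le\|x_N-p\|$ for all $m\ge N$. If $\theta_m=0$, then $u_m=x_m$. If all $\theta_n\ge0$, then $t_{n+1}\ge1$, so $x_{n+1}=x_n+(u_{n+1}-x_n)/t_{n+1}$ is a convex combination of $x_n$ and $u_{n+1}$. Induction on $m$ completes the proof of (iii). □

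### 3.2 Divergence above the threshold

We first exhibit a planar step that nearly attains the constant in Lemma 3.2. We then construct an unbounded trajectory, and finally convex functions that force the algorithm to follow it.

**Lemma 3.4** *Consider variant* (E) *under* (C2) *and* (C3)*, and let $\kappa'>\kappa$. There are $L>0$ and half-planes*

$$S_i=\{(X,Y)\in\mathbb R^2:X+\beta_iY\ge h_i\},\qquad h_i>0\quad(i=1,2),$$

*with the following properties.*

(i) *$S_1\cap S_2$ contains $(1,0)$ and a point $(X^\circ,Y^\circ)$ with $0<X^\circ<\kappa'$.*

(ii) *If $w_n=0$, $\lambda_n=\lambda_1$, $C_n=S_1$ and $\nabla f_n=L(\mathrm{Id}-P_{S_2})$, then $z_n=(1,0)$ and $\lambda_{n+1}=\lambda_1$.*

*Proof* For $m>\gamma\nu$ put $k=m/\gamma-\nu>0$. The quotient in (3.3) equals $m(m-k)/(1+m^2)$. Since $R(\nu)>0$, we can choose $m$ so that

$$m>k,\qquad 0<\frac{1+km}{1+m^2}<\kappa'.$$

Let $\cot\psi=k$ with $\psi\in(0,\pi/2)$, and let $\Lambda=a\lambda_1L$. For large $L$, the intermediate value theorem gives $r_1\in(0,\cos\psi/\sin^2\psi)$ with

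$$\Lambda(\cos\psi-r_1\sin^2\psi)=\nu\sqrt{1+r_1^2\sin^2\psi}. \tag{3.15}$$

Put $\ell(X,Y)=r_1/\Lambda+X\cos\psi+Y\sin\psi$, $S_1=\{X\ge1\}$ and $S_2=\{\ell\le0\}$. Neither half-plane contains $w=0$.

Step 2 gives $y=(1,-r_1\sin\psi)$, and (3.15) says that $\Lambda(\ell(y)-\ell(w))=\nu\|w-y\|$. So the fraction in (3.2) equals $\lambda_1$, and $\lambda_{n+1}=\lambda_1$. Step 3 gives $z=(1,-r_2\sin\psi)$ with $r_2=\gamma(r_1+\nu\|y\|)$.

As $L\to\infty$, we have $r_1\sin\psi\to k$, $\|y\|\sin\psi\to1$ and $z\to(1,-m)$. Hence $\ell(z)\to(k-m)\sin\psi<0$, and $z\in S_1\cap S_2$ for large $L$. The vertex $p^\circ$ of $S_1\cap S_2$ tends to $(1,-k)$, so

$$\frac{\langle z,p^\circ\rangle}{\|z\|^2}\to\frac{1+km}{1+m^2}.$$

Fix a large $L$. The step commutes with rotations and dilations, so we may normalize $z$ to $(1,0)$. The last quotient then becomes the first coordinate of $p^\circ$. Finally, a half-plane that contains $(1,0)$ but not $0$ has the stated form. □

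In the next two lemmas we assume (S₊) and

$$\alpha\ge1,\qquad X^\circ>0,\qquad\alpha(1+\Theta)>2X^\circ. \tag{3.16}$$

The *trajectory with pushes* $\{v_n\}$, started at $x_0=x_1$, is defined by $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $x_{n+1}=w_n+\alpha v_n$. It satisfies

$$w_m=x_1+\sum_{j<m}H_{m,j}v_j,\qquad H_{m,j}=\alpha\sum_{i=j+1}^{m+1}\pi_{j+1,i}. \tag{3.17}$$

The coefficients satisfy $H_{m,j}\ge1$. They are nondecreasing in $m$ and tend to $T_j:=\alpha t_{j+1}$.

For a finitely supported probability vector $\omega=\{\omega_n\}$, define

$$W_n=\sum_{j<n}\frac{H_{n,j}}{T_j}\,\omega_j\in[0,1],\qquad G(\omega)=1-2\sum_n\omega_n\Big(W_n+\frac{X^\circ\omega_n}{T_n}\Big).$$

**Lemma 3.5** *There is $\eta\in(0,1)$ such that, for every $N$, some finitely supported probability vector $\omega$ on $\{N,N+1,\dots\}$ satisfies $\omega_N\ge\eta$ and $G(\omega)\ge4\eta$.*

*Proof* Let $\varrho=2X^\circ/\alpha-1<\Theta$. Let $s\ge0$ be nonzero and finitely supported, and let $\omega_n$ be proportional to $t_{n+1}s_n$. By (2.4) and (3.17),

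$$G(\omega)=\frac{\mathcal N(s)-\varrho\mathcal D(s)}{(\sum_nt_{n+1}s_n)^2}. \tag{3.18}$$

We first find $G_0>0$ such that, for every $N$, we have $G(\omega)\ge G_0$ for some $\omega$ supported in $[N,\infty)$.

If $\{t_n\}$ is unbounded, a unit mass at a suitable $n\ge N$ gives $G=1-2X^\circ/T_n\ge1/2$.

Now let $t_n\le M$ for all $n$. By Lemma 2.3(i), $\mathcal N(s)=\sum_{i,j}K_{ij}s_is_j$ with $0\le K_{ij}\le Kr^{|i-j|}$ for some $K$ and $r<1$. Since $t_n\ge1$, there is $K'$ such that

$$\sum_{i,j}|i-j|K_{ij}s_is_j\le K'\mathcal D(s)\qquad\text{for all }s.$$

Fix $\varrho'\in(\varrho,\Theta)$ and an integer $P$ with $\varrho'':=\varrho'-K'/P>\varrho$. Given $N$, choose $s\ne0$ supported in $[N,\infty)$ with $\mathcal N(s)\ge\varrho'\mathcal D(s)$. Replacing $s$ by $|s|$, we may assume $s\ge0$.

There are $P$ partitions of $\mathbb Z$ into intervals of $P$ consecutive integers, and at most $|i-j|$ of them separate $i$ from $j$. Averaging over these partitions, we find one for which

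$$\sum_I\mathcal N(s1_I)\ge\mathcal N(s)-\frac{K'}P\mathcal D(s)\ge\varrho''\sum_I\mathcal D(s1_I).$$

So some nonzero piece $s'=s1_I$ satisfies $\mathcal N(s')\ge\varrho''\mathcal D(s')$. By the Cauchy–Schwarz inequality, $(\sum t_{n+1}s_n')^2\le PM\mathcal D(s')$. By (3.18), we can take $G_0=(\varrho''-\varrho)/(PM)$.

Finally, $1-G$ is a quadratic form with coefficients in $[0,2(1+X^\circ)]$. Replacing $\omega$ by $(1-\eta)\omega+\eta1_{\{N\}}$ therefore changes $G$ by at most $8(1+X^\circ)\eta$. Choose $\eta$ with $G_0-8(1+X^\circ)\eta\ge4\eta$. □

**Lemma 3.6** *Let $S$ be an intersection of finitely many half-planes $\{X+\beta_iY\ge h_i\}$, and suppose that $S$ contains $(1,0)$ and $(X^\circ,Y^\circ)$. There are an unbounded trajectory in $\ell^2$ with pushes $v_n\ne0$, and unit vectors $v_n^\perp\perp v_n$, such that the affine functions*

$$X_n(x)=\frac{\langle v_n,x-w_n\rangle}{\|v_n\|^2},\qquad Y_n(x)=\frac{\langle v_n^\perp,x-w_n\rangle}{\|v_n\|}$$

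*satisfy*

$$(X_n(x),Y_n(x))\in S\qquad\text{for all } n \text{ and all } x\in\{0\}\cup\{w_m:m>n\}. \tag{3.19}$$

*Proof* Note that $S$ is stable under increasing $X$. Take an orthonormal family consisting of $U_1$, the vectors $e_k$ $(k\ge0)$ and the vectors $e_n'$ $(n\ge1)$. Start at $x_0=x_1=U_1-e_0$. The trajectory will be orthogonal to every $e_n'$.

Let $\eta$ be given by Lemma 3.5, and let $B=2+X^\circ$. We fix a small $\varepsilon\in(0,1/2)$ with $B\varepsilon\le1$. The further smallness requirements below depend only on $\eta$, $X^\circ$, $Y^\circ$ and the $\beta_i$.

*Step 1: the pushes.* We choose finite index sets $I_1,I_2,\dots$, called blocks, with

$$N_k:=\min I_k,\qquad M_k:=\max I_k+1\le N_{k+1},\qquad M_0:=1 .$$

A superscript $(k)$ denotes the trajectory started at $U_1$ that receives only the pushes of the first $k$ blocks. Let $U_{k+1}$ be its limit. From index $M_k$ on, its increments are nonnegative multiples of a single vector. So it moves monotonically along a segment towards $U_{k+1}$, and

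$$U_{k+1}-w^{(k)}_m=\varpi_{k,m}\big(U_{k+1}-x^{(k)}_{M_k}\big)\qquad(m\ge M_k), \tag{3.20}$$

where $\varpi_{k,m}\in[0,1]$ is nonincreasing in $m$ and tends to $0$.

Given the first $k-1$ blocks, choose $N_k\ge M_{k-1}$ so large that

$$\|x^{(k-1)}_{N_k}-U_k\|\le\eta\varepsilon^2\|U_k\|,\qquad\varpi_{j,N_k}\le2^{-k}\quad(1\le j<k). \tag{3.21}$$

Take $\omega$ from Lemma 3.5 with $N=N_k$, and let $I_k$ be its support. For $n\in I_k$ set

$$\chi_n=W_n+\frac{X^\circ\omega_n}{T_n}+\eta\in(0,B],\qquad v_n=\frac{\varepsilon\omega_n}{T_n}\big(\|U_k\|e_k-\varepsilon\chi_nU_k\big).$$

Then $\bar\chi_k:=\sum_{n\in I_k}\omega_n\chi_n=\frac12(1-G(\omega))+\eta\le\frac12-\eta$, and

$$U_{k+1}=U_k+\sum_{n\in I_k}T_nv_n=(1-\varepsilon^2\bar\chi_k)U_k+\varepsilon\|U_k\|e_k. \tag{3.22}$$

At each index outside all blocks, set $v_n=2^{-n}T_n^{-1}e_0$.

Since $e_k\perp U_k$, (3.22) gives $\|U_{k+1}\|^2\ge(1+2\eta\varepsilon^2)\|U_k\|^2$. By (3.21),

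$$\|x_{N_k}\|\ge\|x^{(k-1)}_{N_k}\|\ge(1-\varepsilon^2)\|U_k\|\to\infty .$$

*Step 2: indices outside the blocks.* For such $n$ take $v_n^\perp=e_n'$, so that $Y_n$ vanishes at $0$ and at every $w_m$. By (3.17),

$$\langle e_0,w_n+v_n\rangle\le-1+\sum_{j\le n}2^{-j}<0,\qquad\langle e_0,w_m\rangle\ge\langle e_0,w_n+v_n\rangle\quad(m>n).$$

Thus $X_n\ge1$ at all the points in (3.19), which proves (3.19) for this $n$.

*Step 3: location of the later iterates.* From now on let $n\in I_k$. Let $P_k$ be the orthogonal projection onto $\operatorname{span}\{U_1,e_1,\dots,e_k\}$. Put $\hat z=P_k(w_n+v_n)=w_n^{(k)}+v_n$, and consider the closed convex cone

$$\mathcal K=\{y:\|y-\langle y,e_k\rangle e_k\|\le(B+1)\varepsilon\langle y,e_k\rangle\}.$$

We claim that

$$P_kw_m\in\{\vartheta y:0\le\vartheta\le1,\ y\in\hat z+\mathcal K\}\qquad(m>n). \tag{3.23}$$

All pushes of block $k$ lie in $\mathcal K$. With $N=N_k$, Lemma 2.2 gives

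$$t_{N+1}\delta^{(k)}_{N+1}=\big(U_k-x_N^{(k-1)}\big)+T_Nv_N .$$

The first summand is orthogonal to $e_k$. By (3.21) and $\omega_N\ge\eta$, the sum lies in $\mathcal K$. By induction, $\delta_m^{(k)}\in\mathcal K$ for all $m>N_k$. Moreover $x^{(k)}_{n+1}=\hat z+(\alpha-1)v_n$ and $\alpha\ge1$. Hence $\hat z+\mathcal K$ contains $x_m^{(k)}$ and $w_m^{(k)}$ for all $m>n$, and it contains their limit $U_{k+1}$. This proves (3.23) for $m\le N_{k+1}$, where $P_kw_m=w_m^{(k)}$.

Now let $N_l<m\le N_{l+1}$ with $l>k$. The projection $P_k$ maps each push of the blocks $k+1,\dots,l$ to a negative multiple of $U_{k+1}$. Using $0\le H_{m,j}\le T_j$ and (3.22), we obtain

$$P_kw_m=w_m^{(k)}-(1-\vartheta)U_{k+1},\qquad\text{where}\quad1\ge\vartheta\ge\prod_{i=k+1}^l(1-\varepsilon^2\bar\chi_i)\ge2^{-l}.$$

By (3.20),

$$P_kw_m=\vartheta\Big[U_{k+1}-\frac{\varpi_{k,m}}\vartheta\big(U_{k+1}-x^{(k)}_{M_k}\big)\Big].$$

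By (3.21), $\varpi_{k,m}\le2^{-l}\le\vartheta$. So the point in brackets lies on the segment from $x^{(k)}_{M_k}$ to $U_{k+1}$, which is contained in $\hat z+\mathcal K$. This proves (3.23).

*Step 4: indices inside the blocks.* Let $\hat U=U_k/\|U_k\|$. The point $w_n^{(k-1)}$ lies on the segment from $x^{(k-1)}_{N_k}$ to $U_k$. So (3.17) and (3.21) give

$$\langle e_k,w_n\rangle=\varepsilon W_n\|U_k\|,\qquad\langle\hat U,w_n\rangle\ge(1-\eta\varepsilon^2-\bar\chi_k\varepsilon^2)\|U_k\|\ge(1-2\varepsilon^2)\|U_k\|.$$

Since $T_n/\omega_n\ge1$, for small $\varepsilon$ we get

$$X_n(0)\ge\frac{T_n}{\omega_n}\cdot\frac{(1-2\varepsilon^2)\chi_n-W_n}{1+\varepsilon^2\chi_n^2}\ge\frac{X^\circ+\eta-2B\varepsilon^2}{1+B^2\varepsilon^2}\ge X^\circ .$$

The vector $g_n=\hat U+\varepsilon\chi_ne_k$ is orthogonal to $v_n$. We have $\|g_n\|\le2$, $\langle g_n,w_n\rangle\ge\|U_k\|/2$ and $\|v_n\|\le2\varepsilon\|U_k\|$. Define

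$$\varsigma_n=-\frac{Y^\circ\|v_n\|}{\langle g_n,w_n\rangle},\qquad v_n^\perp=\varsigma_ng_n+\sqrt{1-\varsigma_n^2\|g_n\|^2}\;e_n' .$$

Since $|\varsigma_n|\le4|Y^\circ|\varepsilon$, for small $\varepsilon$ this is a well-defined unit vector orthogonal to $v_n$. It gives $Y_n(0)=Y^\circ$, so (3.19) holds at $x=0$.

On the orthogonal complement of $e_n'$, the gradient of $X_n+\beta_iY_n$ is a positive multiple of $v_n/\|v_n\|+\beta_i\varsigma_ng_n$. This vector lies in the range of $P_k$. It equals $e_k+O(\varepsilon)$, uniformly in $n$ and $k$, so for small $\varepsilon$ it has nonnegative inner product with every element of $\mathcal K$.

The function $X_n+\beta_iY_n$ equals $1\ge h_i$ at $w_n+v_n$, and hence at $\hat z$. It is also at least $h_i$ at $0$. By (3.23), it is at least $h_i$ at $P_kw_m$, and hence at $w_m$, for every $m>n$. This proves (3.19). □

**Theorem 3.2** *Assume* (C2), (C3) *and* (S₊)*. Consider variant* (E) *with $\alpha\ge1$, or variant* (P) *with $\alpha b\ge1$. If*

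$$\alpha(1+\Theta)>2\kappa,$$

*then there are an SFP in $\mathcal H_1=\mathcal H_2=\ell^2$ and starting points $x_0=x_1$ for which Algorithm 3.1 generates an unbounded sequence, for every choice of subgradients. In this problem $c$ and $q$ are convex and Lipschitz, $A$ is a multiple of the identity, and $0\in\Gamma$.*

*Proof* Consider (E). Apply Lemma 3.4 with $\kappa'=\alpha(1+\Theta)/2$. Then (3.16) holds, and we apply Lemma 3.6 with $S=S_1\cap S_2$. For $i=1,2$, the affine functions $\psi_{i,n}=h_i-X_n-\beta_iY_n$ satisfy

$$\psi_{i,n}(w_n)=h_i>0,\qquad\psi_{i,n}(0)\le0,\qquad\psi_{i,n}(w_m)\le0\quad(m>n).$$

Choose $\tau_n>0$ successively, so small that for $i=1,2$

$$\tau_n\|\nabla\psi_{i,n}\|\le1,\qquad\tau_n\psi_{i,n}(w_j)\le\tfrac12\tau_jh_i\quad(j<n).$$

Then $F_i=\sup_n\tau_n\psi_{i,n}$ is finite, convex and $1$-Lipschitz, and $F_i(0)\le0$. At $w_n$ the $n$th piece equals $\tau_nh_i$, while every other piece is at most $\tau_nh_i/2$. All pieces are $1$-Lipschitz, so $F_i=\tau_n\psi_{i,n}$ on a neighbourhood of $w_n$.

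Set $c=F_1$, $A=\sqrt L\,\mathrm{Id}$ and $q(y)=F_2(y/\sqrt L)$. Then $0\in\Gamma$. The subgradients of $c$ at $w_n$ and of $q$ at $Aw_n$ are unique, and they give

$$C_n=\{x:(X_n(x),Y_n(x))\in S_1\},\qquad A^{-1}Q_n=\{x:(X_n(x),Y_n(x))\in S_2\},$$

with $\nabla f_n=L(\mathrm{Id}-P_{A^{-1}Q_n})$. A step from $w_n$ with $\lambda_n=\lambda_1$ therefore takes place in the plane $w_n+\operatorname{span}\{v_n,v_n^\perp\}$, where it is a scaled copy of the step in Lemma 3.4(ii). Hence $z_n=w_n+v_n$ and $\lambda_{n+1}=\lambda_1$. By induction, the algorithm follows the unbounded trajectory of Lemma 3.6.

For (P), apply Lemma 3.6 with $\alpha b$ in place of $\alpha$, with $S=\{X\ge1\}$ and with $(X^\circ,Y^\circ)=(1,0)$. Define $c$ as above, and take $A=\mathrm{Id}$ and $q\equiv-1$. Then $f_n=0$, $y_n=w_n+v_n$, $d_n=-v_n$ and $\varphi_n=1$. So $x_{n+1}=w_n+\alpha bv_n$, which is again the unbounded trajectory. □

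**Remark 3.1** We add three comments on the two theorems.

- By Lemma 2.3(ii), Theorem 3.1 also holds with (S₊) in place of (S). In the setting of Theorem 3.2, the sign of $2\kappa-\alpha(1+\Theta)$, when nonzero, therefore decides whether the method converges on all problems satisfying (A1), (A2) and (C1).
- The counterexamples have $w_n\notin C_n$ for all $n$, so the stopping test $y_n=w_n$ of [1] is never met.
- In the setting of Theorem 3.2, convergence on all such problems forces $\limsup_n\alpha t_n\le2\kappa$, again by Lemma 2.3(ii). In particular, nonnegative factors $\theta_n\to1$ with finite $t_n$ are excluded.

## 4 Examples

**Example 4.1 (Alternated inertia)** Let $\theta_n=0$ for even $n$, and let $\{\theta_n\}$ be bounded with $\inf_n\theta_n>-1$. Then $t_n=1+\theta_n$, so (S) holds. For odd $n\ge3$ we have $\delta_n=s_{n-1}$ and $t_{n+1}=1$. Hence $\mathcal N(s)=\sum_j\theta_{j+1}t_{j+1}s_j^2$ and

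$$\Theta=\max\{0,\ \limsup_n\theta_{2n+1}\}.$$

To compare (3.12) with [1], we compute $\kappa$ in variant (E). The quotient in (3.3) is a Rayleigh quotient at the vector $(1,m)$. Its maximum over all $m$ is the positive root $R_0$ of

$$R^2-(1-1/\gamma)R-\nu^2/4=0 .$$

On $m>0$ the quotient increases up to $m=2R_0/\nu$ and decreases afterwards. Substituting $R=\gamma\nu^2/2$ into the quadratic shows that $2R_0/\nu\ge\gamma\nu$ exactly when $\gamma^2\nu^2\le2\gamma-1$. Therefore

$$\kappa=\begin{cases}\frac12\Big(1+\frac1\gamma-\sqrt{(1-\frac1\gamma)^2+\nu^2}\Big)&\text{if }\gamma^2\nu^2\le2\gamma-1,\\[4pt] 1/(1+\gamma^2\nu^2)&\text{otherwise}.\end{cases}$$

At $R=\gamma(1+\nu)/4$ the quadratic equals $(R-\frac12)^2+\nu(1-\nu)/4>0$. Hence $2\kappa>2-\gamma(1+\nu)/2$.

The hypotheses of [1, Theorems 3.1 and 3.2] give $\nu<1$, $\gamma<2$ and $\alpha(1+\theta)<2-\gamma(1+\nu)/2$. Both theorems thus follow from Theorem 3.1, with strictly larger ranges. The hypothesis of [1, Theorem 3.3] gives (3.12) directly. In [1, Theorem 3.4] we have $\Theta=0$, $\gamma<2$ and $\alpha\le1<2\kappa$. That theorem follows when $\inf_n\theta_n>-1$, and positive factors are now allowed as well.

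For instance, [1] runs its first algorithm with $\alpha=1$, $\beta=1.3$ and $\mu=0.1$. Its bound is $\theta<0.285$, whereas the exact threshold is $2\kappa-1\approx0.518$.

**Example 4.2 (Periodic inertia)** Let $\theta_n\ge0$ have period $P$, with $\theta_1\cdots\theta_P<1$. Then

$$\Theta=\max_{\delta\ne0,\ P\text{-periodic}}\ \frac{\sum_{n=1}^Pt_{n+1}\theta_n(1+\theta_n)\delta_n^2}{\sum_{n=1}^Pt_{n+1}(\delta_{n+1}-\theta_n\delta_n)^2}. \tag{4.1}$$

To prove "$\ge$", restrict a periodic $\delta$ to a long and late interval, and put $s_n=\delta_{n+1}-\theta_n\delta_n$. The boundary terms stay bounded as the interval grows.

To prove "$\le$", take $s$ and $\delta$ as in Definition 2.1, and put $\hat\delta_i=(\sum_{n\equiv i\ (\mathrm{mod}\ P)}\delta_n^2)^{1/2}$. The numerator of (4.1) at $\hat\delta$ equals $\mathcal N(s)$. The triangle inequality in $\ell^2$ gives $(\hat\delta_{i+1}-\theta_i\hat\delta_i)^2\le\sum_{n\equiv i}s_n^2$, so the denominator is at most $\mathcal D(s)$.

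For constant inertia, (4.1) gives $\Theta=\theta(1+\theta)/(1-\theta)^2$. This is the quantity in the known sufficient condition for averaged operators; see [11]. With the parameters at the end of Example 4.1, the exact threshold for inertia at every step is $\theta\approx0.24$.

**Example 4.3 (Between the bounds $1/3$ and $1$)** Take variant (P) with $\alpha b=1$. The threshold is then $\Theta=1$. Let $\theta_n\ge0$ and let $\{t_n\}$ be bounded. Expanding $s_n=\delta_{n+1}-\theta_n\delta_n$ and using $t_n-\theta_nt_{n+1}=1$ gives

$$\mathcal D(s)-\mathcal N(s)=\sum_n\delta_n^2-2\sum_n(t_n-1)\delta_n\delta_{n+1}\ \ge\ \sum_{n\ge2}(3-t_{n-1}-t_n)\delta_n^2. \tag{4.2}$$

Since $\mathcal D(s)$ is at most a constant times $\sum\delta_n^2$, the method converges whenever

$$\limsup_n\,(t_n+t_{n+1})<3 .$$

This single condition covers all sequences with $0\le\theta_n\le\theta<1/3$, and all alternated sequences with $0\le\theta_n\le\theta<1$.

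The identity in (4.2) also holds for the sums over one period in (4.1). It gives two further exact thresholds.

- Let the factors alternate between $\theta'$ and $\theta''$, with $\theta'\theta''<1$. Then $t_n+t_{n+1}=(2+\theta'+\theta'')/(1-\theta'\theta'')$, so the method converges if
$$\theta'+\theta''+3\theta'\theta''<1 .$$
If the strict reverse inequality holds, then $\delta\equiv1$ gives $\Theta>1$, and Theorem 3.2 applies.
- For the pattern $0,\theta,\theta,0,\theta,\theta,\dots$, the form over one period is $\delta_1^2+\delta_2^2+\delta_3^2-2(\theta+\theta^2)\delta_2\delta_3-2\theta\delta_3\delta_1$. The threshold is therefore the positive root of $\theta^2+(\theta+\theta^2)^2=1$, namely $\theta\approx0.544$. Below it, every third iterate is eventually Fejér monotone.

## 5 Conclusions

The four algorithms of Tan, Qin and Wang do not need alternated inertia. Under their assumptions on the problem and on the step sizes, together with (C3) and (S), the inequality $\alpha(1+\Theta)<2\kappa$ gives weak convergence. It also preserves eventual Fejér monotonicity along the indices without inertia. Under (S₊), this threshold is sharp for the extragradient methods with $\alpha\ge1$ and for the first projection and contraction method with $\alpha b\ge1$.

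We have not settled the case of equality. Nor have we proved sharpness for under-relaxed steps, for signed factors, for variant (P′), or in a fixed finite dimension.
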